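\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\bz}{\mathbf z}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bu}{\mathbf u}
\newcommand{\uq}{\underline q}
\newcommand{\ug}{\underline g}

\begin{document}

\title{Optimal Inference in Markov Regime-Switching Models with Arbitrarily Endogenous Transition Covariates}
\author{Claude}
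\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies regime-switching models whose transition probabilities depend on a covariate with a completely unrestricted law. The covariate may be nonstationary and may respond in any way to current and past outcomes and hidden regimes. We characterize the identified set and construct a confidence set that is valid in every sample size for every such covariate. We then determine the best attainable rate when the data come from the standard two-regime autoregression with logistic transitions and a Gaussian autoregressive covariate. Let $R^2>0$ be the share of the covariate's variance explained by its own past and the outcome shock. Up to factors $T^{o(1)}$, the rate for the transition parameters is $T^{-1/2}$ if the two logistic slopes sum to zero, and otherwise $T^{-r}$ with $r=\max\{1/3,\,2R^2/(1+3R^2)\}$. Our confidence set attains these rates adaptively. In the second case, root-$T$ intervals, such as those from joint maximum likelihood, have coverage tending to zero under changes in the covariate law that no specification test can detect.
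\end{abstract}

\section{Introduction}

Since \citet{H89}, time series with occasional changes in behavior have commonly been described by letting a hidden Markov chain select the parameters in force. In the version due to \citet{DLW94} and \citet{F94}, the transition probabilities of the chain are functions of an observed covariate. Much of the appeal of this version lies in one question that it seems able to answer: does the covariate affect the probability that the regime will change?

Two methods are in use. The more common one maximizes a partial likelihood that takes the covariate as given, which is justified when the covariate carries no additional information about the current regime \citep{F98}. \citet{PPS22} show by simulation that the resulting transition coefficients are badly biased when the shocks to the outcome and the covariate are correlated. Their limit theory justifies the second method, joint maximum likelihood (ML), provided that the covariate equation is correct. That is a strong proviso. A yield spread or a leading index is produced by people who may know more about the current regime than the econometrician does, and a variable that only reveals the current regime also helps to predict the next one. It has remained unknown whether the transition parameters can be learned without a model for the covariate, and how much of their reported precision is owed to that model.

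In this paper, we keep the outcome and transition equations and assume nothing about the covariate. We obtain three main results. The first is a confidence set with guaranteed finite-sample coverage, for any number of regimes and without stationarity, mixing or moment conditions (Theorem~\ref{thm:cover}). It compares two unbiased proxies for the current regime, one built from the current outcome and one from the next. The second describes all the information in the model: the identified set is determined by restrictions on two consecutive periods, and so, up to constants, is the Kullback--Leibler distance to a false transition parameter (Theorem~\ref{thm:info}).

The third and principal result is the exact exponent of the optimal rate in the model estimated by \citet{PPS22} (Theorem~\ref{thm:main}). Let the probability of staying in regime $s\in\{0,1\}$ be logistic in $\alpha_s+\beta_sz$. Suppose that the covariate is in fact a Gaussian autoregression, and that a share $R^2>0$ of its variance is explained by its past and the outcome shock. Our confidence set then shrinks around the transition parameters at rate $T^{-r+o(1)}$, where
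\begin{equation}\label{eq:r}
r=\begin{cases}1/2,&\beta_0+\beta_1=0,\\[2pt]
\max\Bigl\{\dfrac13,\ \dfrac{2R^2}{1+3R^2}\Bigr\},&\beta_0+\beta_1\neq0.\end{cases}
\end{equation}
No valid procedure has a larger exponent, for any linear combination of these parameters. When $\beta_0+\beta_1\ne0$, there is one covariate value at which the chain forgets its current regime. Whatever the covariate reveals about the regime near that value leaves almost no trace in later data, and this is enough to destroy root-$T$ inference in an otherwise smooth model. The lower bound needs only covariate densities within a factor $1+o(1)$ of the Gaussian ones. When the transition matrix is safely invertible and the moments identify the parameter, the same moments give an asymptotically normal root-$T$ estimator (Theorem~\ref{thm:gmm}).

Earlier asymptotic theory for these models restricts the covariate, either through a joint model \citep{AP15,PPS22} or through exogeneity conditions \citep{LL23}. Under misspecification, \citet{PPS22} obtain convergence to a pseudo-true value, and \citet{PPS25} study the robustness of mixture likelihoods that ignore the transition mechanism. \citet{KPS08} and \citet{CCP17} treat, parametrically, a different endogeneity, namely correlation between outcome and regime shocks. \citet{HS12} identify latent-state models nonparametrically when the observed and hidden variables are jointly Markov. To our knowledge, no earlier result gives valid inference on the transition parameters, or a rate bound, with an unrestricted covariate.

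The closest work in spirit concerns unrestricted feedback in short panels with a time-invariant latent effect \citep{W97,C22,BDG23,BDG26}. Our moments are a counterpart of the quasi-differences used there, for a latent variable that moves. Recovering hidden states by matrix inversion is familiar from \citet{KP14} and \citet{TMS20}. Slow rates caused by a small determinant or denominator appear in \citet{GP12} and \citet{KT10}. Among our tools, the construction of a signal from prescribed posteriors is the splitting argument used by \citet{KG11}, and the entropy recursion for an approximate filter follows an idea of \citet{BK98}. The confidence set combines product supermartingales \citep[e.g.,][]{WR24} with instruments at many scales \citep{AS13,AC16}.

Section~\ref{sec:model} presents the model and the confidence set. Section~\ref{sec:id} treats identification, Section~\ref{sec:rates} optimal rates, and Section~\ref{sec:normal} asymptotic normality. Section~\ref{sec:emp} evaluates \eqref{eq:r} at published estimates. All proofs are in the Appendix.

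We write $X_a^b=(X_a,\dots,X_b)$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm, and $\KL(P\|P')$ for Kullback--Leibler divergence. Probability vectors are rows. The letters $c$ and $C$ denote positive constants that may change from line to line. Limits are taken as $T\to\infty$.

\section{Model and Inference}\label{sec:model}

\subsection{Statistical Model}

We observe $X_t=(Y_t,Z_t)$ for $-p\le t\le T$, where $Y_t$ is the outcome, $Z_t$ is the covariate, both are Euclidean, and $p\ge1$ is a fixed lag order. The regimes $S_t\in\{0,\dots,k-1\}$ are hidden. Let
\[
\cF_t=\sigma(X_{-p}^t),\qquad \cH_t=\sigma(X_{-p}^{t-1},Y_t),\qquad \cG_t=\sigma(X_{-p}^t,S_0^t).
\]
The parameter is $\theta=(\gamma,\vartheta)\in\Theta=\Theta_1\times\Theta_2$. It indexes outcome densities $f_\gamma$, relative to some $\sigma$-finite measure, and stochastic matrices $Q_\vartheta(z)$. The model states that, for $1\le t\le T$,
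\begin{equation}\label{eq:model}
\Pr(S_t=j,\ Y_t\in dy\mid\cG_{t-1})=Q_\vartheta(Z_{t-1})_{S_{t-1},j}\;f_\gamma(y\mid j,X_{t-p}^{t-1})\,dy .
\end{equation}
The initial distribution and the law of $Z_t$ given $(\cG_{t-1},S_t,Y_t)$ are arbitrary. Thus $Z_t$ may have unit roots, trends or breaks, may contain $Y_t$, and may be chosen by an agent who sees the regimes. Let $\cM(\theta)$ be the set of all laws of $X_{-p}^T$ that can arise under \eqref{eq:model}.

\begin{assumption}\label{as:dual}
There are a constant $M\geq1$ and measurable functions $s_{\gamma,i}$ with $|s_{\gamma,i}|\le M$ such that $\int s_{\gamma,i}(y,x)f_\gamma(y\mid j,x)\,dy=1\{i=j\}$ for all $\gamma,x,i,j$.
\end{assumption}

This is a uniform version of the requirement that the $k$ outcome densities be linearly independent.

\begin{example}[Canonical Model]\label{ex:canon}
Let $k=2$, let $Y_t$ and $Z_t$ be scalar, and put $\Lambda(x)=(1+e^{-x})^{-1}$. Let
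\[
Y_t=\mu_{S_t}+\sum_{l=1}^p\phi_lY_{t-l}+\sigma_1U_{1,t},\qquad Q_\vartheta(z)_{s,s}=\Lambda(\alpha_s+\beta_sz),
\]
where $U_{1,t}\sim\mathcal N(0,1)$ is independent of $(\cG_{t-1},S_t)$. Here $\gamma=(\mu_0,\mu_1,\phi,\sigma_1)$ and $\vartheta=(\alpha_0,\beta_0,\alpha_1,\beta_1)$. Put $\bar\alpha=\alpha_0+\alpha_1$ and $\bar\beta=\beta_0+\beta_1$. The two rows of $Q_\vartheta(z)$ coincide exactly when $\bar\alpha+\bar\beta z=0$. We take $\Theta_1$ to be a compact subset of $\{\mu_0<\mu_1,\ \sigma_1>0\}$ and $\Theta_2$ a compact subset of $\{(\bar\alpha,\bar\beta)\ne0\}$. The latter restriction excludes chains that have no memory at any $z$.

Let $\nu=(\mu_1-\mu_0)/\sigma_1$ and $e_t=(Y_t-\mu_0-\sum_l\phi_lY_{t-l})/\sigma_1$, and let $\Phi$ be the standard normal distribution function. Assumption~\ref{as:dual} holds with
\[
s_{\gamma,1}=\frac{\Phi(e_t)-1/2}{\Phi(\nu/\sqrt2)-1/2},\qquad s_{\gamma,0}=1-s_{\gamma,1}.\qquad\triangle
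\]
\end{example}

\begin{example}[Gaussian Benchmark]\label{ex:bench}
Let the canonical model hold at $\theta_*=(\gamma_*,\vartheta_*)$, and let
\[
Z_t=\mu_2+\sum_{l=1}^p\psi_lZ_{t-l}+\sigma_2U_{2,t},\qquad\sigma_2>0.
\]
The pair $(U_{1,t},U_{2,t})$ is standard bivariate normal with correlation $\rho\in(-1,1)$ and is independent of $(\cG_{t-1},S_t)$. Both autoregressive polynomials have all their roots outside the unit circle. We denote the stationary law by $P_*$ and put
\[
R^2=1-\sigma_2^2(1-\rho^2)/\mathrm{Var}(Z_t)\in[0,1).
\]
This is the joint model of \citet[Section 6]{PPS22}. We use it to measure the precision of our procedure, which does not assume it. $\triangle$
\end{example}

\subsection{Moment Conditions and a Confidence Set}

Let $\hat S_t$ be the row vector with entries $s_{\gamma,i}(Y_t,X_{t-p}^{t-1})$. It is unbiased for the vector of indicators of $S_t$, but it need not remain so given $Z_t$. A second proxy, $\hat S_{t+1}Q_\vartheta(Z_t)^{-1}$, is unbiased given all of $\cG_t$. Since the inverse may not exist, we damp this proxy. For $\varepsilon\in(0,1]$, let
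\[
d_\vartheta(z)=\det Q_\vartheta(z),\qquad \chi_t=\min\{1,d_\vartheta(Z_t)^2/\varepsilon^2\},\qquad \check S_t=\chi_t\,\hat S_{t+1}Q_\vartheta(Z_t)^{-1},
\]
with $\check S_t=0$ when $\chi_t=0$.

An \emph{instrument} is a sequence $A_t=A_t(X_{-p}^{t-1},Y_t)$ with values in $[0,1]$. Its mean in regime $i$ is $\bar A_{t,i}=\int A_t(X_{-p}^{t-1},y)f_\gamma(y\mid i,X_{t-p}^{t-1})\,dy$. Define the following functions of $\theta$ and the data:
\begin{equation}\label{eq:u}
u_t^0=A_t-\sum_i\bar A_{t,i}\hat S_{t,i},\qquad
u_{t,i}^+=A_t\check S_{t,i}-\bar A_{t,i}\hat S_{t,i},\qquad
u_{t,i}^-=-u_{t,i}^+-A_t(1-\chi_t).
\end{equation}
The term $A_t(1-\chi_t)$ is an observable bound on the bias caused by damping. Because of it, we need no assumption on how often $Q_\vartheta(Z_t)$ is nearly singular.

\begin{lemma}\label{lem:mom}
Suppose Assumption~\ref{as:dual} holds, and let $u_t$ be any of $\pm u_t^0$, $u_{t,i}^+$, $u_{t,i}^-$. Then $|u_t|\le(k+2)M/\varepsilon$. If \eqref{eq:model} holds at $\theta$, then $E[u_t(\theta)\mid\cG_{t-1}]\le0$ for $1\le t<T$.
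\end{lemma}

Choose a finite set of instruments. Let $\cL_T$ be the list of all sequences $\xi_t=\lambda u_t$ formed from them, where $u_t$ is as in Lemma~\ref{lem:mom}, $\varepsilon$ and $\lambda$ are powers of two in $[1/T,1]$, and $\lambda\le\varepsilon/\{2(k+2)M\}$. Our confidence set of level $1-\alpha$ is
\begin{equation}\label{eq:C}
\cC_T=\Bigl\{\theta\in\Theta:\ \sum_{t=1}^{T-1}\{\xi_t(\theta)-\xi_t(\theta)^2\}\le2\log(2|\cL_T|/\alpha)\ \text{ for all }\xi\in\cL_T\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:cover}
Suppose Assumption~\ref{as:dual} holds. Then $P(\theta\in\cC_T)\ge1-\alpha$ for every $T$, every $\theta\in\Theta$ and every $P\in\cM(\theta)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

In particular, one may declare that the covariate drives the transitions when $\cC_T$ contains no $\theta$ with constant $Q_\vartheta$. This test has level $\alpha$ however much the covariate reveals about the current regime.

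For the results on rates we use the \emph{standard instruments}
\begin{equation}\label{eq:inst}
A_t=\prod_{l=1}^{p+2}K(c_l\tp V_t),\qquad K(x)=\max\{1-|x|,0\},\qquad V_t=(1,X_{t-p-1}^{t-1},Y_t),
\end{equation}
where the entries of the vectors $c_l$ range over $T^{-5}\mathbb Z\cap[-T,T]$. Then $\log|\cL_T|=O(\log T)$. This large list serves to show what is attainable; Theorem~\ref{thm:cover} applies equally to a short one.

\section{Identification}\label{sec:id}

Fix $\theta=(\gamma,\vartheta)$ and any law $P$ of the data. A necessary condition for $P\in\cM(\theta)$ is that
\begin{equation}\label{eq:mix}
Y_t\mid\cF_{t-1}\ \text{ has density }\ \sum_jm_t(j)f_\gamma(\,\cdot\mid j,X_{t-p}^{t-1}),\qquad1\le t\le T,
\end{equation}
for some probability vectors $m_t$. These are then determined by $P$, since $m_t=E[\hat S_t\mid\cF_{t-1}]$. So are the posteriors $b_t(j)\propto m_t(j)f_\gamma(Y_t\mid j,X_{t-p}^{t-1})$. What is unknown is how beliefs about $S_t$ move when $Z_t$ is revealed. We call an $\cF_t$-measurable probability vector $\pi_t^\circ$ \emph{admissible} if $E[\pi_t^\circ\mid\cH_t]=b_t$; at $t=0$, no condition is imposed. Define
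\[
\mathcal D_t=\inf_{\pi_t^\circ\text{ admissible}}E\|m_{t+1}-\pi_t^\circ Q_\vartheta(Z_t)\|^2,\qquad \uq(z)=\min_{i,j}Q_\vartheta(z)_{i,j}.
\]
Each $\mathcal D_t$ is the value of a convex least-squares problem that involves only the law of $(Y_t,Z_t,Y_{t+1})$ given the past.

\begin{theorem}\label{thm:info}
Suppose Assumption~\ref{as:dual} and \eqref{eq:mix} hold, and $\uq(z)>0$ for all $z$.
\begin{enumerate}
\item[(a)] For any admissible $\pi_0^\circ,\dots,\pi_T^\circ$, there is $\tilde P\in\cM(\theta)$ with
\[
\KL(P\|\tilde P)\le\sum_{t=0}^{T-1}E\bigl[\uq(Z_t)^{-3}\|m_{t+1}-\pi_t^\circ Q_\vartheta(Z_t)\|^2\bigr].
\]
It is obtained by drawing $Z_t$, when $S_t=j$, from $\{\pi_t^\circ(j)/b_t(j)\}P(Z_t\in dz\mid\cH_t)$.
\item[(b)] $P\in\cM(\theta)$ if and only if, for each $0\le t<T$, some admissible $\pi_t^\circ$ satisfies $m_{t+1}=\pi_t^\circ Q_\vartheta(Z_t)$ almost surely.
\item[(c)] If $\uq(z)\ge q_0>0$ for all $z$, then
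\[
\frac{q_0}{132\,kM^2}\sum_{t=0}^{T-1}\mathcal D_t\ \le\ \inf_{\tilde P\in\cM(\theta)}\KL(P\|\tilde P)\ \le\ \frac1{q_0^3}\sum_{t=0}^{T-1}\mathcal D_t .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:id}.
\end{proof}

The infimum in (c) is over all history-dependent covariate processes. A change in the covariate law at one date alters the filter at all later dates, yet the problem separates across periods, with constants that do not depend on $T$. The theorem also shows that, in the invertible case, the moments \eqref{eq:u} miss only a sign restriction.

\begin{corollary}\label{cor:sharp}
Suppose Assumption~\ref{as:dual} holds, $\uq>0$, and $Q_\vartheta(z)^{-1}$ exists and is bounded in $z$. Set $\chi_t\equiv1$. Then $P\in\cM(\theta)$ if and only if $E[\check S_t\mid\cF_t]\ge0$ for $0\le t<T$ and, for every instrument, $Eu_t^0=0$ for $1\le t\le T$ and $Eu_{t,i}^+=0$ for $1\le t<T$ and all $i$.
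\end{corollary}

\section{Optimal Rates of Convergence}\label{sec:rates}

This section concerns the canonical model, with true parameter $\theta_*$. We begin with a lower bound that does not require a Gaussian or stationary covariate. Let $\pi_t=\Pr(S_t=1\mid\cF_t)$.

\begin{assumption}\label{as:lower}
There are constants $c,C$ such that, for all $t\ge1$: (i) $Z_t$ has a density $g_t\le C$ given $\cH_t$; (ii) $|\log\{\pi_t/(1-\pi_t)\}|\le B_t+C|Z_t|$ for some $\cH_t$-measurable $B_t$; (iii) $E\exp\{c(B_t^2+Z_t^2+Z_{t-1}^2)\}\le C$.
\end{assumption}

\begin{remark}[Discussion of Assumption~\ref{as:lower}]
Part (ii) says that the data rarely reveal the regime with near certainty. The assumption describes the law at which precision is evaluated; the model $\cM(\theta)$ stays unrestricted. The Gaussian benchmark satisfies it (Appendix~\ref{app:lower}). $\triangle$
\end{remark}

We say that a sequence $\vartheta_T$ is \emph{indistinguishable} from $P$ if there are $\tilde P_T\in\cM(\gamma_*,\vartheta_T)$ with two properties. First, $\KL(P\|\tilde P_T)\to0$, the divergence being computed for the whole sample. Second, the densities of $Z_t$ given $(\cH_t,S_t)$ that generate $\tilde P_T$ and $P$ have a ratio that tends to one, uniformly in $t$ and all arguments.

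\begin{theorem}\label{thm:lower}
Suppose the canonical model and Assumption~\ref{as:lower} hold under $P$, with $\bar\beta_*\ne0$. Let $z_*=-\bar\alpha_*/\bar\beta_*$ and $\ug_t=\operatorname{ess\,inf}_{|z-z_*|\le1}g_t(z)$, and suppose $\sup_tE\,\ug_t^{-2a}<\infty$ for some $a\in(0,1]$. Then, for any $\eta>0$, every sequence with $\|\vartheta_T-\vartheta_*\|\le T^{-1/(2+a)-\eta}$ is indistinguishable from $P$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Thus a single bounded negative moment of $\ug_t$ rules out root-$T$ inference. The next theorem, our main result, shows that this bound is sharp at the Gaussian benchmark.

\begin{theorem}\label{thm:main}
Let $P_*$ be a Gaussian benchmark with $R^2>0$, let $r$ be given by \eqref{eq:r} at $\vartheta_*$, and fix $\eta>0$.
\begin{enumerate}
\item[(a)] Let $\cC_T$ use the standard instruments and any $\alpha=\alpha_T\in[1/T,1)$. With $P_*$-probability tending to one, every $(\gamma,\vartheta)\in\cC_T$ satisfies
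\[
\|\gamma-\gamma_*\|\le T^{-1/2}\log^2T\qquad\text{and}\qquad\|\vartheta-\vartheta_*\|\le T^{-r+\eta}.
\]
\item[(b)] Every sequence with $\|\vartheta_T-\vartheta_*\|\le T^{-r-\eta}$ is indistinguishable from $P_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper} for (a) and Appendix~\ref{app:lower} for (b).
\end{proof}

The set $\cC_T$ uses no knowledge of $R^2$ or $\bar\beta_*$. With $\alpha=1/T$, it is nonempty with probability tending to one, so any of its points is an estimator with the accuracy stated in (a). Part (b) has the following consequences for other procedures.

\begin{corollary}\label{cor:ml}
In the setting of Theorem~\ref{thm:main}, let $\vartheta_*$ be interior to $\Theta_2$ and let $v$ be a unit vector.
\begin{enumerate}
\item[(a)] Any interval for $v\tp\vartheta$ with asymptotic coverage at least $1-\alpha$, uniformly over the model, has length at least $T^{-r-\eta}$ with $P_*$-probability at least $1-2\alpha-o(1)$.
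\item[(b)] Suppose $\bar\beta_*\ne0$. There are laws $\tilde P_T$ in the model under which the coverage of $v\tp\vartheta$ tends to zero for every interval whose endpoints are $v\tp\vartheta_*+O_{P_*}(T^{-1/2})$. The rejection probabilities of any test under $P_*$ and $\tilde P_T$ differ by $o(1)$.
\end{enumerate}
\end{corollary}

Part (b) applies to the Wald interval from joint ML, with Hessian or sandwich standard errors, whenever it has its usual behavior under $P_*$. The outcome and transition equations are exactly correct under $\tilde P_T$.

\begin{remark}[Origin of the Exponent]
The following informal calculation guides both proofs. Consider a period in which the predictive density of $Z_t$ at $z_*$ is $g$. Damping at level $\varepsilon$ costs a bias of order $g\varepsilon$ and leaves a variance of order $1+g/\varepsilon$. To detect a parameter error $\delta$, one needs $\varepsilon$ of order $\delta/g$ at most, so the period contributes information of order $\delta^2\min\{1,\delta/g^2\}$. Typical periods contribute $\delta^3$. Periods in which the covariate is predicted to be far from $z_*$, so that $g^2<\delta$, contribute $\delta^2$; their frequency is about $\delta^{(1-R^2)/(2R^2)}$. These rare periods dominate exactly when $R^2>1/3$. $\triangle$
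\end{remark}

The condition $R^2>0$ plays the role of instrument relevance, and it cannot be dropped.

\begin{proposition}\label{prop:noise}
Let $P_*$ be a Gaussian benchmark with $R^2=0$ and $\bar\beta_*=0$. For every $\eta>0$, there is a sequence indistinguishable from $P_*$ with $\beta_{1,T}=-\beta_{0,T}=\beta_{1,*}+T^{-\eta}$.
\end{proposition}

Hence, for a white-noise covariate that is independent of the outcome shock, no valid test of $\beta_0=\beta_1=0$ detects all alternatives at any polynomial rate. In the remaining case, $R^2=0$ and $\bar\beta_*\neq0$, Theorem~\ref{thm:lower} bounds the exponent by $1/3$; we do not prove that this bound is attained. Nor do we determine the $T^{o(1)}$ factors in Theorem~\ref{thm:main}.

\section{Asymptotic Distribution Theory}\label{sec:normal}

We return to the general model. When the transition matrix is invertible, no damping is needed. Fix finitely many instruments that are time-invariant functions of $V_t$, and let $\bu_t(\theta)$ stack the corresponding $u_t^0$ and $u_{t,i}^+$ with $\chi_t\equiv1$. For a positive definite matrix $W$, let $\hat\theta_T$ minimize $\|W^{1/2}\sum_{t<T}\bu_t(\theta)\|$ over $\Theta$.

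\begin{assumption}\label{as:gmm}
(i) $(X_t,S_t)_t$ is stationary and ergodic and satisfies \eqref{eq:model} at an interior point $\theta_*$ of the compact set $\Theta$. (ii) Every $Q_\vartheta(z)$ is invertible, $\bu_t$ is continuously differentiable, and $E\sup_\theta(\|\bu_t\|^2+\|\nabla_\theta\bu_t\|^2)<\infty$. (iii) $E\bu_t(\theta)\ne0$ for $\theta\ne\theta_*$, and $G=E\nabla_\theta\bu_t(\theta_*)$ has full column rank.
\end{assumption}

\begin{theorem}\label{thm:gmm}
(a) Suppose Assumptions~\ref{as:dual} and \ref{as:gmm} hold. Then
\[
\sqrt T(\hat\theta_T-\theta_*)\Rightarrow\mathcal N\bigl(0,(G\tp WG)^{-1}G\tp W\Omega WG(G\tp WG)^{-1}\bigr),
\]
where $\Omega=E[\bu_1\bu_1\tp+\bu_1\bu_2\tp+\bu_2\bu_1\tp]$ at $\theta_*$. The sample analogues of $G$ and $\Omega$ at $\hat\theta_T$ are consistent.

(b) Consider the canonical model with $\beta_0=-\beta_1$ imposed and $\theta_*$ interior to the resulting parameter space. At any Gaussian benchmark with $R^2>0$, Assumption~\ref{as:gmm} holds for some finite set of instruments.
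\end{theorem}

\begin{proof}
See Appendix~\ref{app:gmm}.
\end{proof}

No mixing condition or bandwidth is needed. The restriction in (b) says that the covariate enters the log-odds of regime 1 with the same slope whatever the previous regime, as in the latent-index specification of \citet{FG98}. Under a joint model this restriction saves one parameter. Without a covariate model it determines the rate of convergence.

\section{Empirical Illustration}\label{sec:emp}

\citet[Section 6]{PPS22} fit Example~\ref{ex:bench} to U.S. output growth, using either the term spread or the growth of tax receipts as the covariate. The table gives the quantities implied by their joint ML point estimates.

\begin{center}
\begin{tabular}{lccccccc}\hline\hline
Covariate&$\bar\alpha$&$\bar\beta$&$z_*$&Mean of $Z_t$&S.d.\ of $Z_t$&$R^2$&$r$\\\hline
Term spread&1.60&8.08&$-0.20$&1.41&1.22&0.67&0.45\\
Tax growth&1.35&0.46&$-2.91$&0.66&3.09&0.38&0.36\\\hline\hline
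\end{tabular}
\end{center}

In both fitted models, the value at which the chain forgets its regime lies within $1.4$ standard deviations of the mean of the covariate. For the spread, it corresponds to a slightly inverted yield curve. These figures ignore sampling error, but they place both applications in the range where the exponent is strictly between $1/3$ and $1/2$. The Monte Carlo design of the same paper has $\bar\beta=0$ and belongs to the root-$T$ case.

\appendix
\section{Appendix: Proofs}

\subsection{Coverage}\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
By Hadamard's inequality, the cofactors of a stochastic matrix are at most one in absolute value. Hence
\begin{equation}\label{eq:checkS}
|\check S_{t,i}|\le kM/\max\{|d_\vartheta(Z_t)|,\varepsilon\},
\end{equation}
which gives the bound on $|u_t|$. Under \eqref{eq:model}, $E[\hat S_t\mid\cG_{t-1}]$ is row $S_{t-1}$ of $Q_\vartheta(Z_{t-1})$. Using this at dates $t$ and $t+1$ gives
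\begin{equation}\label{eq:two}
E[\bar A_{t,i}\hat S_{t,i}\mid\cG_{t-1}]=E[A_t1\{S_t=i\}\mid\cG_{t-1}],\qquad E[\check S_{t,i}\mid\cG_t]=\chi_t1\{S_t=i\}.
\end{equation}
Given $\cG_{t-1}$, the means of $u_t^0$, $u_{t,i}^+$ and $u_{t,i}^-$ therefore equal those of $0$, $-A_t(1-\chi_t)1\{S_t=i\}$ and $-A_t(1-\chi_t)1\{S_t\ne i\}$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Each $\xi_t(\theta)$ is $\cG_{t+1}$-measurable, with $|\xi_t|\le1/2$ and $E[\xi_t\mid\cG_{t-1}]\le0$. So the product of $1+\xi_t$ over odd $t$ has mean at most one, and likewise over even $t$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, Markov's inequality shows that the sum of $\xi_t-\xi_t^2$ over either parity exceeds $\log(2|\cL_T|/\alpha)$ with probability at most $\alpha/(2|\cL_T|)$. A union bound finishes the proof.
\end{proof}

\subsection{Identification}\label{app:id}

\begin{lemma}\label{lem:kl}
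Let $Q$ be a stochastic matrix with entries at least $q>0$. For any probability vectors $m,\pi^\circ,\tilde\pi$,
\[
\KL(m\|\tilde\pi Q)\le\KL(\pi^\circ\|\tilde\pi)+q^{-3}\|m-\pi^\circ Q\|^2.
\]
\end{lemma}

\begin{proof}
Put $\varrho=m-\pi^\circ Q$. If some $|\varrho_j|>q$, then the left side is at most $\log(1/q)\le q^{-3}\|\varrho\|^2$. Otherwise, write $Q_{ij}=(1-kq)Q'_{ij}+q$ with $Q'$ stochastic. Then $m_j=(1-kq)(\pi^\circ Q')_j+(q+\varrho_j)$ and $(\tilde\pi Q)_j=(1-kq)(\tilde\pi Q')_j+q$. By the log-sum and data-processing inequalities,
\[
\KL(m\|\tilde\pi Q)\le\KL(\pi^\circ\|\tilde\pi)+\sum_j(q+\varrho_j)\log(1+\varrho_j/q).
\]
The last sum is at most $\|\varrho\|^2/q$, because $\sum_j\varrho_j=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
For $\tilde P\in\cM(\theta)$, let $\tilde m_t$, $\tilde b_t$ and $\tilde\pi_t$ be the laws of $S_t$ given $\cF_{t-1}$, $\cH_t$ and $\cF_t$ in a process that generates $\tilde P$. Then $\tilde m_{t+1}=\tilde\pi_tQ_\vartheta(Z_t)$, and $\tilde b_t$ is the Bayes update of $\tilde m_t$ by $Y_t$. All expectations below are under $P$.

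(a) Draw $X_{-p}^0$ as under $P$ and $S_0$ from $\pi_0^\circ$. For $t\ge1$, draw $(S_t,Y_t)$ by \eqref{eq:model} and $Z_t$ from the stated kernel. By admissibility, this is a probability kernel wherever $b_t(j)>0$, outside a $P$-null set; in the remaining cases, use any kernel. The resulting law $\tilde P$ belongs to $\cM(\theta)$.

Given $\cF_{t-1}$, we have specified a kernel from $S_t$ to $X_t$. With prior $m_t$, it yields the marginal $P(X_t\in\cdot\mid\cF_{t-1})$ and the posterior $\pi_t^\circ$. With prior $\tilde m_t$, it yields $\tilde P(X_t\in\cdot\mid\cF_{t-1})$ and $\tilde\pi_t$. Let $\ell_t$ be the divergence of the first marginal from the second. Computing the divergence between the two joint laws in both orders gives
\[
\ell_t+E[\KL(\pi_t^\circ\|\tilde\pi_t)\mid\cF_{t-1}]=\KL(m_t\|\tilde m_t).
\]
By Lemma~\ref{lem:kl}, the right side is at most
\[
\KL(\pi_{t-1}^\circ\|\tilde\pi_{t-1})+\uq(Z_{t-1})^{-3}\|m_t-\pi_{t-1}^\circ Q_\vartheta(Z_{t-1})\|^2.
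\]
Take expectations and sum over $t$. Since $\tilde\pi_0=\pi_0^\circ$, all terms are finite whenever the claimed bound is, and the filter terms telescope. As $\KL(P\|\tilde P)=\sum_tE\ell_t$, the bound follows.

(b) Sufficiency follows from (a), with $\pi_T^\circ=b_T$. For necessity, take $\tilde P=P$. Then $\tilde m_t=m_t$ and $\tilde b_t=b_t$, so $\tilde\pi_t$ is admissible.

(c) The upper bound follows from (a). For the lower bound, take any $\tilde P\in\cM(\theta)$ with $\KL(P\|\tilde P)<\infty$. Let $\ell_t^Y$ be the divergence between the two laws of $Y_t$ given $\cF_{t-1}$, and $\ell_t^Z$ that between the two laws of $Z_t$ given $\cH_t$. Then $\sum_{t=1}^TE(\ell_t^Y+\ell_t^Z)\le\KL(P\|\tilde P)$. Assumption~\ref{as:dual} with Pinsker's inequality, and then the chain rule, give
\[
\|m_t-\tilde m_t\|^2\le2kM^2\ell_t^Y,\qquad E\,\KL(b_t\|\tilde b_t)\le E\,\KL(m_t\|\tilde m_t)\le E\|m_t-\tilde m_t\|^2/q_0 .
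\]
For $t\geq1$, put $b_t'=E[\tilde\pi_t\mid\cH_t]$. By data processing, $\KL(b_t'\|\tilde b_t)\le\ell_t^Z$. The squared Hellinger distance $H^2(b,b')=\sum_j(\sqrt{b(j)}-\sqrt{b'(j)})^2$ is at most the divergence, so $H^2(b_t,b_t')\le2\ell_t^Z+2\KL(b_t\|\tilde b_t)$.

Let $\Pi_t$ be the $\cH_t$-measurable stochastic matrix of the maximal coupling of $b_t'$ with $b_t$. It satisfies $b_t'\Pi_t=b_t$ and leaves state $j$ with probability $(b_t'(j)-b_t(j))_+/b_t'(j)$. Then $\pi_t^\circ=\tilde\pi_t\Pi_t$ is admissible, and Jensen's inequality gives
\[
E[\|\pi_t^\circ-\tilde\pi_t\|_1^2\mid\cH_t]\le4\sum_j\frac{(b_t'(j)-b_t(j))_+^2}{b_t'(j)}\le16H^2(b_t,b_t').
\]
Take $\pi_0^\circ=\tilde\pi_0$. Since $\mathcal D_t\le2E\|m_{t+1}-\tilde m_{t+1}\|^2+2E\|\pi_t^\circ-\tilde\pi_t\|_1^2$, we obtain
\[
\sum_t\mathcal D_t\le2kM^2(2+64/q_0)\sum_tE\ell_t^Y+64\sum_tE\ell_t^Z\le\frac{132\,kM^2}{q_0}\KL(P\|\tilde P).\qedhere
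\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Necessity follows from \eqref{eq:two}. Conversely, $Eu_t^0=0$ for all instruments means that $Y_t$ has the density in \eqref{eq:mix} with $m_t=E[\hat S_t\mid\cF_{t-1}]$, whose entries must then sum to one. The vector $\pi_t^\circ=m_{t+1}Q_\vartheta(Z_t)^{-1}=E[\check S_t\mid\cF_t]$ is nonnegative and sums to one, so $m_{t+1}\ge0$ too. Finally, $Eu_{t,i}^+=E[A_t\{\pi_t^\circ(i)-b_t(i)\}]$, so $\pi_t^\circ$ is admissible. Apply Theorem~\ref{thm:info}(b).
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

The following conventions are used here and in Appendix~\ref{app:upper}. We write $x\lesssim y$ if $x\le y\exp(C\sqrt{\log T})$ for all large $T$, with $C$ independent of $T$, $t$, $\theta$ and the data. We put $L=C_L\sqrt{\log T}$, where the constant $C_L$ is as large as needed, so that $e^{CL}\lesssim1$.

Call a positive function $\omega$ on $\mathbb R$ \emph{moderate}, with constant $C$, if $\log\omega$ is $C$-Lipschitz and $|\log\omega(0)|\le C$. Products and ratios of moderate functions are moderate. Let $\Delta_j(z)=Q_{\vartheta_*}(z)_{j,1}-Q_\vartheta(z)_{j,1}$, and note that $d_\vartheta(z)=\Lambda(\alpha_1+\beta_1z)-\Lambda(-\alpha_0-\beta_0z)$. Since $\Lambda(x)-\Lambda(x')=(x-x')\int_0^1\Lambda'(x'+s(x-x'))\,ds$ and $|\Lambda''|\le\Lambda'$, we have
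\begin{equation}\label{eq:fact}
d_\vartheta(z)=(\bar\alpha+\bar\beta z)\,\omega(z),\qquad\Delta_j(z)=(\dot\alpha_j+\dot\beta_jz)\,\omega_j(z).
\end{equation}
Here $\|(\dot\alpha_0,\dot\beta_0,\dot\alpha_1,\dot\beta_1)\|=\|\vartheta-\vartheta_*\|$, and $\omega,\omega_0,\omega_1$ are moderate, uniformly over bounded $\vartheta$. Moreover, $|\Delta_j(z)|\le\|\vartheta-\vartheta_*\|(1+|z|)$ and $\uq(z)\ge e^{-C(1+|z|)}$.

We identify a probability vector on $\{0,1\}$ with the mass it puts on $1$. Let $\bar\Delta_t=(1-\pi_t)\Delta_0(Z_t)+\pi_t\Delta_1(Z_t)$. The bound in Theorem~\ref{thm:info}(a) then reads
\begin{equation}\label{eq:cost}
\KL(P\|\tilde P)\le2\sum_{t=0}^{T-1}E[\uq(Z_t)^{-3}\varrho_t^2],\qquad\varrho_t=\bar\Delta_t-(\pi_t^\circ-\pi_t)d_\vartheta(Z_t).
\end{equation}
The ratio of the new to the old covariate density is $\pi_t^\circ/\pi_t$ in regime $1$ and $(1-\pi_t^\circ)/(1-\pi_t)$ in regime $0$.

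\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\eta\le1/10$. Write $\vartheta=\vartheta_T$ and $\delta=T^{-1/(2+a)-\eta}$, and let $z_\vartheta\to z_*$ be the zero of $d_\vartheta$. Take $\pi_0^\circ=\pi_0$, which contributes $O(\delta^2)$ to \eqref{eq:cost}. For $t\ge1$, let
\[
\mathcal E_t=\{B_t\le L,\ P(|Z_t|\le L\mid\cH_t)\ge1/2\}\in\cH_t,\qquad\mathcal E_t'=\mathcal E_t\cap\{|Z_t|\le L\}.
\]
By Assumption~\ref{as:lower}, $P(\mathcal E_t')\ge1-T^{-4}$. On $\mathcal E_t'$, we have $\min\{\pi_t,1-\pi_t\}\gtrsim1$, $|\bar\Delta_t|\lesssim\delta$ and $|d_\vartheta(Z_t)|\gtrsim|Z_t-z_\vartheta|$.

We first cancel the parameter error away from $z_\vartheta$, by setting
\[
\upsilon_t=1_{\mathcal E_t'}\,1\{|Z_t-z_\vartheta|>\delta T^\eta\}\,\bar\Delta_t/d_\vartheta(Z_t),\qquad\bar\upsilon_t=E[\upsilon_t\mid\cH_t].
\]
Then $|\upsilon_t|\lesssim T^{-\eta}$. Since $g_t\le C$ and the integral of $|z-z_\vartheta|^{-1}$ over the relevant range is $O(\log T)$, we also have $|\bar\upsilon_t|\lesssim\delta$.

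We then restore admissibility, if possible close to $z_\vartheta$, where beliefs hardly affect the next period. Let
\[
\mathcal W_t=\begin{cases}\{|Z_t-z_\vartheta|\le\delta T^\eta/\ug_t\},&\ug_t^2>\delta,\\ \{|Z_t|\le L\},&\ug_t^2\le\delta,\end{cases}\qquad w_t=P(\mathcal W_t\mid\cH_t).
\]
In the first case, the window has half-width at most $\delta^{1/2}T^\eta\to0$, so $w_t\ge\delta T^\eta$. In the second, $w_t\ge1/2$ on $\mathcal E_t$. Set $\pi_t^\circ=\pi_t$ off $\mathcal E_t$, and on $\mathcal E_t$ set
\begin{equation}\label{eq:pio}
\pi_t^\circ=\pi_t+\upsilon_t-\bar\upsilon_t1_{\mathcal W_t}/w_t .
\end{equation}
The difference $\pi_t^\circ-\pi_t$ has mean zero given $\cH_t$, vanishes off $\mathcal E_t'$, and is $\lesssim T^{-\eta}$ in absolute value. Hence $\pi_t^\circ$ is admissible for large $T$, and both density ratios tend to one uniformly.

It remains to bound \eqref{eq:cost}. Since $|\varrho_t|\le1$, the complement of $\mathcal E_t'$ contributes $O(T^{-2})$ per period, by the Cauchy--Schwarz inequality. On $\mathcal E_t'$, we have $\uq(Z_t)\gtrsim1$ and
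\[
\varrho_t=\bar\Delta_t1\{|Z_t-z_\vartheta|\le\delta T^\eta\}+\bar\upsilon_td_\vartheta(Z_t)1_{\mathcal W_t}/w_t .
\]
Given $\cH_t$, the first term has second moment $\lesssim\delta^3T^\eta$. That of the second term is $\lesssim\delta^2(\delta T^\eta/\ug_t)^2/(\delta T^\eta)=\delta^3T^\eta/\ug_t^2$ if $\ug_t^2>\delta$, and $\lesssim\delta^2$ otherwise. In both cases it is $\lesssim T^\eta\delta^{2+a}\ug_t^{-2a}$. Therefore
\[
\KL(P\|\tilde P)\lesssim\delta^2+T^{-1}+T^{1+\eta}\delta^{2+a}=O(T^{-\eta}),
\]
and the divergence tends to zero.
\end{proof}

For the Gaussian benchmark, we standardize $Z_t$ to have mean zero and variance one. This is an invertible linear change of $\vartheta$ and affects no statement. With $\bZ_{t-1}=(Z_{t-1},\dots,Z_{t-p})\tp$, the law of $Z_t$ given $(\cG_{t-1},S_t,Y_t)$ is then $\mathcal N(\bar Z_t,\tau^2)$, where
\[
\bar Z_t=\psi\tp\bZ_{t-1}+\rho\sigma_2U_{1,t}\sim\mathcal N(0,R^2),\qquad\tau^2=1-R^2.
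\]
For $R^2>0$, put $\kappa=\tau^2/R^2$. The second line of \eqref{eq:r} equals
\[
r_0=1/(2+\min\{1,\kappa/2\}).
\]
Note that $Y_t$ is the sum of a Gaussian and a bounded variable, so $X_t$ has sub-Gaussian tails.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\bar\beta_*=0$, take $\pi_t^\circ=\pi_t$. Then \eqref{eq:cost} is $O(T\|\vartheta_T-\vartheta_*\|^2)=o(1)$.

At any benchmark, the log-odds of $\pi_t$ equal the log-odds of $m_t$, which are bounded in absolute value by $C(1+|Z_{t-1}|)$, plus an affine function of $X_{t-p}^t$. Also, $g_t$ is a mixture of two normal densities with variance $\tau^2$ and means within $C$ of $\bar Z_t$. So Assumption~\ref{as:lower} holds with $B_t=C\|V_t\|$. If $\bar\beta_*\ne0$, then
\[
\ug_t\ge\exp\{-\bar Z_t^2/(2\tau^2)-C(1+|\bar Z_t|)\},
\]
and hence $\sup_tE\,\ug_t^{-2a}<\infty$ for $a<\kappa/2$ (for every $a$ if $R^2=0$). Apply Theorem~\ref{thm:lower} with $\eta/2$ in place of $\eta$, and with $a$ close enough to $\min\{1,\kappa/2\}$ that $1/(2+a)\le r_0+\eta/2$.
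\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ml}]
Take $\vartheta_T=\vartheta_*+T^{-r-\eta}v$. By Pinsker's inequality, the total variation distance between $P_*$ and $\tilde P_T$ tends to zero. An interval as in (a) therefore contains both $v\tp\vartheta_*$ and $v\tp\vartheta_T$ with $P_*$-probability at least $1-2\alpha-o(1)$. For (b), take $\eta<1/2-r$. The interval then misses $v\tp\vartheta_T$ with probability tending to one under $P_*$, and hence under $\tilde P_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Set $\beta_1=-\beta_0=\beta_{1,*}+s$ and consider the equations $E[\Delta_j(Z_t)/d_\vartheta(Z_t)]=0$, $j=0,1$. By \eqref{eq:fact} and dominated convergence, their left sides are continuously differentiable in $(\alpha_0,\alpha_1,s)$ near the true value. There, the Jacobian in $(\alpha_0,\alpha_1)$ is diagonal, and it is nonsingular because $d_{\vartheta_*}$ has constant sign. The implicit function theorem gives solutions $\vartheta(s)=\vartheta_*+O(s)$. Take $s=T^{-\eta}$.

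As $R^2=0$, $Z_t$ is independent of $(\cH_t,S_t)$. So $\pi_t$ is $\cH_t$-measurable and $E[\bar\Delta_t/d_\vartheta(Z_t)\mid\cH_t]=0$. Take $\pi_0^\circ=\pi_0$, and for $t\geq1$ use \eqref{eq:pio} with $\upsilon_t=1_{\mathcal E_t'}\bar\Delta_t/d_\vartheta(Z_t)$ and $\mathcal W_t=\{|Z_t|\le L\}$. Then $|\upsilon_t|\lesssim T^{-\eta}$. Moreover $|\bar\upsilon_t|\le T^{-1}$, since only the truncation at $L$ contributes to it. Thus $|\varrho_t|\le2/T$ on $\mathcal E_t'$, and the proof ends as that of Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Upper Bound}\label{app:upper}

Throughout this section, the data follow a Gaussian benchmark. We use three lemmas. The first says when a violated moment inequality is detected. The second and third supply violated inequalities for false values of $\gamma$ and $\vartheta$, respectively.

\begin{lemma}\label{lem:reject}
Let $\cC_T$ be as in Theorem~\ref{thm:main}(a). With probability tending to one, it excludes every $\theta$ for which some $u_t$ entering $\cL_T$, with damping level $\varepsilon$, satisfies
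\[
Eu_t(\theta)\ge s,\qquad Eu_t(\theta)^2\le v,\qquad T\min\{s^2/v,\ s\varepsilon\}\ge\log^3T
\]
for some $s\in(0,1]$ and $v>0$.
\end{lemma}

\begin{proof}
Consider the Markov chain $(X_{t-p+1}^t,S_t)$. It satisfies a geometric drift condition for one plus a norm in which the companion matrix is a contraction. Its $p$-step transition density is positive and continuous, so bounded sets are small. It is therefore geometrically $\beta$-mixing (\citealp[Theorem 15.0.1]{MT09}; cf.\ \citealp[Lemma 1]{PPS22}).

Split the dates into blocks of length $n=\lceil C\log T\rceil$. The coupling lemma of \citet{B79} replaces a block by a copy that is independent of the earlier, non-adjacent blocks, with failure probability at most the mixing coefficient of the gap. For large $C$, we may thus treat the odd blocks as independent, and likewise the even blocks, outside an event of probability $o(1)$. A block sum of $\xi_t-\xi_t^2$ is bounded by $n$ and has variance at most $3n^2E\xi_t^2$. Bernstein's inequality and a union bound give, with probability tending to one,
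\begin{equation}\label{eq:bern}
\Bigl|\sum_{t<T}\{\xi_t-\xi_t^2-E(\xi_t-\xi_t^2)\}\Bigr|\le C\bigl\{(TE\xi_t^2)^{1/2}\log T+\log^2T\bigr\}
\end{equation}
for all $\xi\in\cL_T$ and all $\theta$ in a $T^{-5}$-net of $\Theta$ of polynomial size. Each $\xi_t$ is Lipschitz in $\theta$ with constant $CT^2(1+\|X_{t-p}^{t+1}\|)$, so \eqref{eq:bern} extends to all of $\Theta$.

Given $u_t$ as in the statement, let $\lambda$ be the largest power of two not exceeding $\min\{s/(2v),\varepsilon/(8M)\}$. Then $T\lambda s\ge c\log^3T$, so $\lambda\ge1/T$ and $\xi=\lambda u\in\cL_T$. Also $E\xi_t^2\le\lambda s/2\le E(\xi_t-\xi_t^2)$. By \eqref{eq:bern}, the sum in \eqref{eq:C} is at least $T\lambda s/4$ for large $T$. This exceeds the threshold, which is $O(\log T)$.
\end{proof}

We shall construct instruments of the form \eqref{eq:inst} with real coefficients of size $\lesssim1$. Rounding the coefficients to the grid changes each $u_t$ by $O(T^{-4})$ in $L^2$, uniformly in $\theta$ and $\varepsilon\ge1/T$. This is negligible below, where $s,v\ge1/T$, and we do not mention it again.

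\begin{lemma}\label{lem:gamma}
There are finitely many instruments of the form \eqref{eq:inst}, with real coefficients, such that $\max_A|Eu_t^0(\gamma)|\ge c\|\gamma-\gamma_*\|$ for all $\gamma\in\Theta_1$.
\end{lemma}

\begin{proof}
Let $\mathbf Y=(Y_{t-1},\dots,Y_{t-p})\tp$, let $f_j^\gamma$ be the outcome density in regime $j$, and put $n_j^\gamma=E[\hat S_{t,j}(\gamma)\mid\mathbf Y]$. Then $n_j^{\gamma_*}=\Pr(S_t=j\mid\mathbf Y)>0$. For an instrument $A(\mathbf Y,Y_t)$,
\[
Eu_t^0(\gamma)=E\int A(\mathbf Y,y)\,D_\gamma(\mathbf Y,y)\,dy,\qquad D_\gamma=\sum_j(n_j^{\gamma_*}f_j^{\gamma_*}-n_j^\gamma f_j^\gamma).
\]
This is continuously differentiable in $\gamma$. Products of shifted and scaled copies of $K$, one for each of the $p+1$ coordinates, have the form \eqref{eq:inst} and determine finite signed measures. We also use the fact that a sum of polynomials times distinct normal densities vanishes only if each polynomial does, as is seen by letting $y\to\infty$.

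Suppose $Eu_t^0(\gamma)=0$ for all these products. Then $D_\gamma=0$ almost everywhere. Since $\mu_0<\mu_1$, this forces $f_j^\gamma=f_j^{\gamma_*}$ for $j=0,1$. As $\mathbf Y$ has a density, $\gamma=\gamma_*$.

Suppose next that all the derivatives of $Eu_t^0$ at $\gamma_*$ vanish in a direction $(\dot\mu_0,\dot\mu_1,\dot\phi,\dot\sigma_1)$. Then the derivative of $D_\gamma$ vanishes almost everywhere, so each polynomial $x\mapsto(\dot\mu_j+\dot\phi\tp\mathbf Y)x+\dot\sigma_1(x^2-1)$ is almost surely constant. Hence the direction is zero.

By compactness of the unit sphere, finitely many instruments give the bound in a neighborhood of $\gamma_*$. By compactness of $\Theta_1$, finitely many more give it elsewhere.
\end{proof}

From now on, $e_t$ and $\nu$ are evaluated at $\gamma_*$, so that $e_t=\nu S_t+U_{1,t}$. Put
\[
\tilde e_t=e_t-\rho U_{2,t}=\nu S_t+\tilde U_t,
\]
where $\tilde U_t\sim\mathcal N(0,1-\rho^2)$ is independent of $(\cG_{t-1},S_t,Z_t)$. Both $e_t$ and $\tilde e_{t-1}$ are linear in $V_t$. Hence, for $\bz\in\mathbb R^p$, $y\in\mathbb R$, $h>0$ and $\iota\in\{0,1\}$, the instrument
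\begin{equation}\label{eq:A}
A_t=K(e_t-y)\,K(\tilde e_{t-1}-\nu\iota)\,K_h,\qquad K_h=\prod_{l=1}^pK\Bigl(\frac{Z_{t-l}-z_l}h\Bigr),
\end{equation}
has the form \eqref{eq:inst}. The first and last factors fix the predicted value of $Z_t$, and the middle factor serves to separate the two regimes. Let $\Sigma$ be the covariance matrix of $\bZ_{t-1}$, which is positive definite. For $R^2>0$, put $\bz(x)=x\Sigma\psi/R^2$ and $y(x)=x\rho\sigma_2/R^2$. Then
\begin{equation}\label{eq:center}
\psi\tp\bz(x)+\rho\sigma_2y(x)=x,\qquad\bz(x)\tp\Sigma^{-1}\bz(x)+y(x)^2=x^2/R^2.
\end{equation}

\begin{lemma}\label{lem:signal}
Let $R^2>0$ and fix $C_0$. There is a constant $C$ with the following property. For every $x\in\mathbb R$, there are four instruments \eqref{eq:A}, with $\|\bz-\bz(x)\|+|y-y(x)|\le C$ and $e^{-C(1+|x|)}\le h\le1$, such that
\[
\max_A|E[A_tJ_{S_t}(Z_t)]|\ge\delta\exp\{-x^2/(2R^2)-C(1+|x|)\}
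\]
whenever $J_j(z)=(\dot\alpha_j+\dot\beta_jz)\omega_j(z)$, the $\omega_j$ are moderate with constant $C_0$, and $\delta=\|(\dot\alpha_0,\dot\beta_0,\dot\alpha_1,\dot\beta_1)\|$.
\end{lemma}

\begin{proof}
Write $\Gamma$ for a generic quantity of the form $e^{C(1+|x|)}$, and let $D$ be a constant to be fixed below. We use two centers $(\bz,y)$, indexed by $n\in\{0,1\}$. Take $y=y(x+nD)$. Take $\bz=\bz(x+nD)$, with its first coordinate increased by $0$ or $2$ so as to lie at distance at least one from any zero of $d_{\vartheta_*}$. By \eqref{eq:fact}, $\|Q_{\vartheta_*}(z_1)^{-1}\|\le\Gamma$.

Let $U$ and $N$ be independent standard normal variables. For $\bz'\in\mathbb R^p$, put $Z'=\psi\tp\bz'+\rho\sigma_2U+\tau N$ and
\[
F_j(\bz')=E[K(\nu j+U-y)J_j(Z')],\qquad\bar F_i(\bz')=\sum_jQ_{\vartheta_*}(z_1')_{i,j}F_j(\bz').
\]
Thus $E[K(e_t-y)J_{S_t}(Z_t)\mid\cG_{t-1}]=\bar F_{S_{t-1}}(\bZ_{t-1})$.

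At $\bz'=\bz$, we have $F_j(\bz)=w_j(\dot\alpha_j+\dot\beta_jx_{j,n})$. Here $w_j\ge e^{-y^2/2}/\Gamma$ is the mean of the weight $K(\nu j+U-y)\omega_j(Z')$, and $x_{j,n}$ is the weighted mean of $Z'$. Where the weight is positive, $|Z'-x-nD|\le C+\tau|N|$, so $\omega_j(Z')/\omega_j(x+nD)$ lies between $e^{-C_0(C+\tau|N|)}$ and $e^{C_0(C+\tau|N|)}$. Since $N$ is independent of $U$, it follows that $|x_{j,n}-x-nD|\le C_1$, with $C_1$ independent of $x$ and $D$. Fix $D=2C_1+1$. Then $x_{j,1}-x_{j,0}\ge1$, and therefore
\[
\max_n|\dot\alpha_j+\dot\beta_jx_{j,n}|\ge c\|(\dot\alpha_j,\dot\beta_j)\|/(1+|x|).
\]
Consequently there is $\Gamma_1=e^{C(1+|x|)}$, not depending on $J$, such that $|\bar F_i(\bz)|\ge\delta e^{-y^2/2}/\Gamma_1$ for one of the centers and one $i$.

Next, $|J_j(z)|+|J_j'(z)|\le\delta e^{C(1+|z|)}$ almost everywhere. After enlarging $\Gamma_1$, the function $\bar F_i$ is therefore Lipschitz in the maximum norm, with constant $\delta e^{-y^2/2}\Gamma_1$, within distance one of $\bz$. Take $h=1/(2\Gamma_1^2)$. On the support of $K_h$, $\bar F_i$ keeps its sign and at least half its size.

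Given $\cG_{t-2}$, the regime $S_{t-1}$ is independent of $Z_{t-1}$ and equals $i$ with probability at least $e^{-C(1+|Z_{t-2}|)}$. As $(Z_t)$ is Gaussian, Jensen's inequality yields $\Pr(S_{t-1}=i\mid\bZ_{t-1})\ge e^{-C(1+\|\bZ_{t-1}\|)}$. Define $\Xi_i=E[K_h1\{S_{t-1}=i\}\bar F_i(\bZ_{t-1})]$. For the selected center and $i$, \eqref{eq:center} now gives $|\Xi_i|\ge\delta e^{-x^2/(2R^2)}/\Gamma$.

Finally, $\tilde U_{t-1}$ is independent of $(S_{t-1},\bZ_{t-1})$, so
\[
E[A_tJ_{S_t}(Z_t)]=\sum_{i=0}^1E[K(\nu(i-\iota)+\tilde U_{t-1})]\;\Xi_i,\qquad\iota=0,1.
\]
The matrix of this system is fixed and symmetric, with equal diagonal entries. These exceed the positive off-diagonal entries, because a centered normal law gives more mass to a symmetric interval than to its translates. So the matrix is invertible, and one of the two values of $\iota$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
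We may assume $\eta\le1/12$. We work on the event of Lemma~\ref{lem:reject}.

\medskip\noindent\textsc{Step 1.} If $\|\gamma-\gamma_*\|>T^{-1/2}\log^2T$, Lemma~\ref{lem:gamma} lets us apply Lemma~\ref{lem:reject} to one of the moments $\pm u_t^0$, with $s=cT^{-1/2}\log^2T$, $v=C$ and $\varepsilon=1$. So we need only consider $\|\gamma-\gamma_*\|\lesssim T^{-1/2}$.

\medskip\noindent\textsc{Step 2.} Fix $\vartheta\in\Theta_2$ and put $\delta=\|\vartheta-\vartheta_*\|$. We choose an instrument that keeps $Z_t$ away from the zero of $d_\vartheta$. Let $\varsigma\in\{-1,1\}$ satisfy $\varsigma\bar\alpha\bar\beta\ge0$, and let $I=\{z:\varsigma z\ge1\}$. On $I$, the function $\bar\alpha+\bar\beta z$ has constant sign, and its absolute value equals the moderate function $|\bar\alpha|+|\bar\beta|\max\{|z|,1\}$. By \eqref{eq:fact}, $\Delta_j/d_\vartheta$ therefore coincides on $I$ with a function $J_j$ as in Lemma~\ref{lem:signal}, with $C_0$ independent of $\vartheta$.

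Fix $\zeta\in(0,1/4]$ and take $x=\varsigma\tau\sqrt{2\zeta\log T}$, so that $e^{-x^2/(2\tau^2)}=T^{-\zeta}$ and $e^{-x^2/(2R^2)}=T^{-\kappa\zeta}$. Lemma~\ref{lem:signal} and \eqref{eq:center} give an instrument with
\begin{equation}\label{eq:sig}
|E[A_tJ_{S_t}(Z_t)]|\gtrsim\delta T^{-\kappa\zeta},\qquad EA_t+E\bar A_{t,1}(\gamma_*)\lesssim T^{-\kappa\zeta}.
\end{equation}

Let $E'$ and $P'$ refer to conditioning on $(\cG_{t-1},S_t,Y_t)$, on the event $\{A_t>0\}$. There, $Z_t$ is normal with variance $\tau^2$ and mean within $C$ of $x$. Its density is thus $\lesssim T^{-\zeta}$ outside $I$, and $E'[e^{C|Z_t|}1\{|Z_t|>L\}]\le T^{-10}$. On $I\cap[-L,L]$, we have $|d_\vartheta|\gtrsim1$.

Since $|\bar\alpha|+|\bar\beta|\ge c$, the set $\{|z|\le L:|\bar\alpha+\bar\beta z|\le s\}$ has length at most $CLs$. Indeed, either $|\bar\beta|\ge c/(4L)$, or $|\bar\alpha+\bar\beta z|\ge c/2$ throughout $[-L,L]$. With \eqref{eq:fact}, this gives
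\[
P'(Z_t\notin I,\ |d_\vartheta(Z_t)|\le s)\lesssim T^{-\zeta}s,\qquad1/T\le s\le1.
\]
Let $1/T\le\varepsilon\le T^{-1/6}$ and $d_t=\max\{|d_\vartheta(Z_t)|,\varepsilon\}\le1$. Summing over dyadic values of $s$, we get
\begin{equation}\label{eq:four}
\begin{aligned}
E'[1-\chi_t]&\lesssim T^{-\zeta}\varepsilon,&\qquad E'[1\{Z_t\notin I\}/d_t]&\lesssim T^{-\zeta},\\
E'[1/d_t]&\lesssim1,&E'[1/d_t^2]&\lesssim1+T^{-\zeta}/\varepsilon.
\end{aligned}
\end{equation}

\medskip\noindent\textsc{Step 3.} We now compute the moments of $u_{t,1}^\pm$. At $(\gamma_*,\vartheta)$, inverting the $2\times2$ matrix gives
\[
E[\check S_{t,1}\mid\cG_t]=\chi_t\{S_t+\Delta_{S_t}(Z_t)/d_\vartheta(Z_t)\}.
\]
Hence, by the first identity in \eqref{eq:two},
\[
\max\{Eu_{t,1}^+,Eu_{t,1}^-\}\ge\bigl|E[A_t\chi_t\Delta_{S_t}(Z_t)/d_\vartheta(Z_t)]\bigr|-E[A_t(1-\chi_t)].
\]
For large $T$, $\chi_t\Delta_j/d_\vartheta=J_j$ on $I\cap[-L,L]$. Elsewhere the two differ by at most $\delta e^{C(1+|Z_t|)}/d_t$. By \eqref{eq:four}, the first expectation on the right differs from $E[A_tJ_{S_t}(Z_t)]$ by an amount $\lesssim\delta T^{-\zeta-\kappa\zeta}$. By \eqref{eq:sig}, its absolute value is thus $\gtrsim\delta T^{-\kappa\zeta}$.

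Now replace $\gamma_*$ by $\gamma$. Outside an event of probability at most $T^{-10}$, all coordinates of $X_{t-p}^{t+1}$ are at most $L$ in absolute value. Then $\hat S_t$ and $\hat S_{t+1}$ change by $\lesssim T^{-1/2}$. On the support of the instrument, the log outcome density changes by $O(L^2\|\gamma-\gamma_*\|)$, so $\bar A_{t,1}$ changes by a relative amount $\lesssim T^{-1/2}$. As in \eqref{eq:checkS}, $u_{t,1}^\pm$ therefore changes by $\lesssim T^{-1/2}\{A_t/d_t+\bar A_{t,1}(\gamma_*)\}$. The exceptional event is negligible because $|u_{t,1}^\pm|\le CT$.

Combining these bounds, one of the two moments, say $u_t$, satisfies
\begin{align}
Eu_t(\gamma,\vartheta)&\ge T^{-\kappa\zeta}\bigl\{\delta/\Gamma_T-\Gamma_T(T^{-\zeta}\varepsilon+T^{-1/2})\bigr\},\label{eq:mean}\\
Eu_t(\gamma,\vartheta)^2&\le\Gamma_TT^{-\kappa\zeta}(1+T^{-\zeta}/\varepsilon),\label{eq:var}
\end{align}
where $\Gamma_T=\exp(C\sqrt{\log T})$ does not depend on $\theta$.

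\medskip\noindent\textsc{Step 4.} Suppose $\delta>T^{-r_0+\eta}$. Take $\zeta=r_0/2$ if $\kappa<2$, and $\zeta=\eta/\kappa$ if $\kappa\ge2$. Let $\varepsilon$ be the largest power of two not exceeding $T^{\zeta-r_0}$. By \eqref{eq:mean} and \eqref{eq:var}, we may take $s\gtrsim T^{-\kappa\zeta-r_0+\eta}$ and $v\lesssim T^{-\kappa\zeta+r_0-2\zeta}$ in Lemma~\ref{lem:reject}. Then
\[
Ts^2/v\gtrsim T^{1-3r_0+(2-\kappa)\zeta+2\eta},\qquad Ts\varepsilon\gtrsim T^{1-2r_0-\kappa\zeta+\eta}.
\]
If $\kappa<2$, then $2r_0+\kappa\zeta=1$, and the exponents equal $2\eta$ and $\eta$. If $\kappa\ge2$, then $r_0=1/3$, and they are at least $\eta$ and $1/3$. In both cases $\theta\notin\cC_T$. This proves the claim when $\bar\beta_*\ne0$.

\medskip\noindent\textsc{Step 5.} Suppose $\bar\beta_*=0$. Step 4 still applies, so only values with $\delta\le T^{-1/4}$ remain. For these, $|\bar\alpha+\bar\beta z|\ge|\bar\alpha_*|/2$ on $[-L,L]$ for large $T$. Hence $E'[1-\chi_t]\le T^{-10}$ and $E'[1/d_t^2]\lesssim1$, and the terms involving $\varepsilon$ can be deleted from \eqref{eq:mean} and \eqref{eq:var}. Take $\zeta=\min\{\eta/\kappa,1/4\}$ and $\varepsilon$ of order $T^{-1/4}$. If $\delta>T^{-1/2+\eta}$, we may take $s\gtrsim T^{-\kappa\zeta-1/2+\eta}$ and $v\lesssim T^{-\kappa\zeta}$. Then $Ts^2/v\gtrsim T^\eta$ and $Ts\varepsilon\gtrsim T^{1/4}$, so $\theta\notin\cC_T$.
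\end{proof}

\subsection{Asymptotic Distribution Theory}\label{app:gmm}

\begin{proof}[Proof of Theorem~\ref{thm:gmm}]
(a) At $\theta_*$, let $\mathbf n_t=E[\bu_t\mid\cG_t]$. By \eqref{eq:two}, its entries are $u_t^0$ and $A_t1\{S_t=i\}-\bar A_{t,i}\hat S_{t,i}$, and they have mean zero given $\cG_{t-1}$. Hence $\mathbf n_t+\bu_{t-1}-\mathbf n_{t-1}$ is a stationary, ergodic, square-integrable martingale difference sequence. Its partial sums differ from those of $\bu_t$ by $O(1)$ in $L^2$. The autocovariances of $\bu_t$ vanish beyond lag one, so the martingale central limit theorem gives $T^{-1/2}\sum_{t<T}\bu_t\Rightarrow\mathcal N(0,\Omega)$.

The rest is the argument of \citet{H82}. By the ergodic theorem, continuity and the envelope condition, the sample means of $\bu_t$, $\nabla_\theta\bu_t$, $\bu_t\bu_t\tp$ and $\bu_t\bu_{t+1}\tp$ converge uniformly on $\Theta$. With Assumption~\ref{as:gmm}(iii), this gives consistency of $\hat\theta_T$ and of the sample analogues. Expanding the first-order condition gives
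\[
\sqrt T(\hat\theta_T-\theta_*)=-(G\tp WG)^{-1}G\tp W\,T^{-1/2}\sum_{t<T}\bu_t(\theta_*)+o_P(1).
\]

(b) Here $|\bar\alpha|\ge c$ on the parameter space, so $|d_\vartheta|$ is moderate by \eqref{eq:fact}. The envelope condition follows from the sub-Gaussian tails of $X_t$. Use the instruments of Lemma~\ref{lem:gamma} together with those of Lemma~\ref{lem:signal} for $x=0$. The former give $\|E\bu_t(\theta)\|\ge c\|\gamma-\gamma_*\|$. For the latter, $Eu_{t,1}^+(\gamma_*,\vartheta)=E[A_tJ_{S_t}(Z_t)]$ with $J_j=\Delta_j/d_\vartheta$, so $\|E\bu_t(\theta)\|\ge c\|\vartheta-\vartheta_*\|-C\|\gamma-\gamma_*\|$. Together these give $\|E\bu_t(\theta)\|\ge c\|\theta-\theta_*\|$, which implies both parts of Assumption~\ref{as:gmm}(iii).
\end{proof}

\end{document}
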